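# Gaussian references for entanglement: the sharp approximation ratio and a three-mode example

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative entropy of entanglement and the Rains entanglement of a bosonic Gaussian state become finite matrix optimizations when the reference is required to be Gaussian. This restriction can increase both quantities, and we determine by how much. Over bipartite Gaussian states of $N$ modes in total, the largest ratio of either restricted quantity to its unrestricted counterpart is $(1+o(1))\ln N$ as $N\to\infty$. The lower bound comes from copies of an explicit three-mode state. The upper bound is uniform in energy and squeezing, and it covers states that are nonfaithful or arbitrarily weakly entangled. For the regularized quantities, we show that a value of $\varepsilon$ per mode forces a Gaussian value of at most $(1+o(1))\varepsilon\ln(1/\varepsilon)$ per mode as $\varepsilon\to0$. The three-mode states attain this bound as well. As a consequence, the largest factor by which either unrestricted measure fails to be additive on $s$ copies of a three-mode Gaussian state has order $\ln s$.

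## 1 Introduction

### 1.1 Background and motivation

Upper bounds on the entanglement and secret key obtainable from an optical state are usually proved by comparing the state with a reference that is useless for the task. Separable references give the *relative entropy of entanglement (REE)* $E_R$ [VP98]. A larger set, defined by partial transposition, gives the *Rains entanglement* $R$ [Rai01]. Both optimizations are infinite dimensional, even for a Gaussian state.

Allowing only Gaussian references gives larger quantities $E_R^G$ and $R_G$. Mishra and Wilde [MW26] proved that these are additive and can be computed by geodesically convex optimization. They also showed that the restriction is not harmless. For one faithful two-mode state, the unrestricted values are below $0.45795$ bits and the restricted values exceed $0.46998$ bits. They proposed a quantitative study of non-Gaussian references as a direction for further work.

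Related problems have exact answers. Gao and Adesso proved that the separable state closest in fidelity to a Gaussian state can be chosen Gaussian [GA26]. For a squeezed pair with one arm sent through a phase-insensitive channel, Pirandola evaluated the regularized REE [Pir26], and Barber and Pirandola showed that the regularized Rains entanglement has the same value [BP26]. To our knowledge, no finite upper bound on $E_R^G/E_R$ or $R_G/R$ has been given, even for two modes. Such a bound is needed to read a Gaussian calculation as an estimate of the entanglement, and not merely as an upper limit.

### 1.2 Summary of contributions

Let $(E,E^G)$ denote either $(E_R,E_R^G)$ or $(R,R_G)$. Define

$$\Lambda_N:=\sup\left\{\frac{E^G(\rho)}{E(\rho)}:\ \rho\text{ is a bipartite Gaussian state of }N\text{ modes},\ E(\rho)>0\right\}.$$

Our main result, Theorem 6.2, is that an absolute constant $c$ satisfies

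$$\ln N-8\ln\ln N-c\ \le\ \Lambda_N\ \le\ \ln N+c(\ln N)^{3/4}.\tag{1.1}$$

The upper bound holds for every $N\ge2$, and the lower bound for all sufficiently large $N$. There are three steps.

First, we construct the example (Theorem 3.3). A weak squeezed pair suffers loss, and its lossy arm is mixed with thermal light on a beam splitter whose second output returns to Alice. For $s$ copies, with parameters depending on $s$, every Gaussian reference costs at least $(2-o(1))(\ln s)^3$ nats. A separable Gaussian reference with one random phase, common to all copies, costs at most $(2+o(1))(\ln s)^2$. That mixtures of tensor powers can improve on each individual power is known from quantum hypothesis testing [HMH09, BBH21]. Dephasing in total photon number also underlies the sector method of [Pir26]. What is new is a family for which the resulting gain is asymptotically the largest possible.

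Second, we bound the Gaussian quantities by the regularized ones (Theorem 5.3). For every $N$-mode Gaussian state and every $\epsilon>0$ with $\epsilon\ge E^\infty(\rho)$,

$$E^G(\rho)\le\epsilon\,(L+cL^{3/4}),\qquad L=\ln(e+N/\epsilon).\tag{1.2}$$

The proof converts the Lagrange multiplier of a covariance problem into a Gaussian test that is valid against every reference. The required optimality of Gaussian product states is closely related to the order-$\infty$ results of [GA26], and we claim no novelty for that ingredient. The logarithm in (1.2) has a finite-dimensional precedent in the comparison of relative entropy with Hellinger distance [FO24].

Third, we remove the divergence of $L$ as $\epsilon\to0$ when $E^\infty$ is replaced by $E$. We view the square root of an arbitrary reference as a vector in a Fock space whose vacuum is $\rho^{1/2}$, and we build a Gaussian reference from its two-particle component. Our example shows that this step has no regularized analogue, even for three modes (Corollary 6.3).

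### 1.3 Paper organization

Section 2 fixes notation and states the results that we import. Section 3 gives the example. Section 4 develops the Gaussian tests, and Section 5 uses them to construct Gaussian references. Section 6 treats weak entanglement and proves (1.1). Section 7 concludes, and Appendix A proves the weighted estimate needed in Section 6.

## 2 Gaussian states, reference sets, and relative entropy

The two entanglement measures can be treated together once each is paired with a set of covariance matrices. We describe that pairing and then rewrite the Gaussian objective in a form suited to both upper and lower estimates. Logarithms are natural. The letter $c$ denotes a positive absolute constant that may change between occurrences.

### 2.1 Entanglement quantities

The quadratures of the $N$ modes of $AB$ obey $[\hat r_j,\hat r_k]=i\Omega_{jk}$. Local displacements let us take all Gaussian states to be centered. We write $\rho_V$ or $\sigma_V$ for the state with characteristic function $e^{-\xi^\top V\xi/4}$. It exists exactly when $V$ is a *quantum covariance matrix*, meaning $V+i\Omega\succeq0$. The overlap formula is

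$$\operatorname{Tr}[\sigma_W\sigma_{W'}]=2^N\det(W+W')^{-1/2}.\tag{2.1}$$

Let $\Gamma$ be partial transposition on $B$, and let $T$ reverse the momenta of $B$. We use the following sets of operators and real symmetric matrices.

- For $E=E_R$, the set $\mathcal F$ consists of the separable states. The set $\mathcal C$ consists of all $W$ with $W\succeq W_A\oplus W_B$ for some local quantum covariance matrices $W_A,W_B$.
- For $E=R$, we take $\mathcal F=\{\tau\ge0:\|\tau^\Gamma\|_1\le1\}$ and $\mathcal C=\{W:TWT+i\Omega\succeq0\}$. A member of this $\mathcal C$ need not be a quantum covariance matrix.

In both cases $\operatorname{Tr}\tau\le1$ on $\mathcal F$, and

$$E(\rho)=\inf_{\tau\in\mathcal F}D(\rho\|\tau),\qquad E^\infty(\rho)=\lim_{s\to\infty}\frac1sE(\rho^{\otimes s}).$$

Restricting $\tau$ to multiples of Gaussian states defines $E^G$. Thus $0\le E^\infty\le E\le E^G$, and also $R\le E_R$ and $R_G\le E_R^G$.

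### 2.2 Established properties and a quadratic form of the objective

Put $f_V(W):=D(\rho_V\|\sigma_W)$ and $W_t:=W+it\Omega$. We use five facts from [MW26].

**(P1)** $E^G(\rho_V)$ is the minimum of $f_V$ over the quantum covariance matrices in $\mathcal C$. The minimizer is unique. It is fixed by every local Gaussian unitary that fixes $\rho_V$, and by transposition of all modes if that fixes $\rho_V$ (Theorems 3.5 and 4.5, Proposition 5.2).

**(P2)** $\mathcal C$ is a closed convex set of positive definite matrices, stable under adding positive semidefinite matrices. It contains the geometric-mean path between any two of its points (Lemma 4.1, Proposition 4.2).

**(P3)** $E^G$ is additive on tensor products of Gaussian states (Theorem 5.1).

**(P4)** For quantum covariance matrices $V,W$ (Theorem 3.2),

$$f_V(W)=\tfrac12\ln\det W-N\ln2-S(\rho_V)+\tfrac12\int_0^1\operatorname{Tr}[(V+i\Omega)W_t^{-1}]\,dt.$$

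**(P5)** If also $W'\succeq W$, then $f_V(W')\le f_V(W)+\frac12\ln(\det W'/\det W)$ (Proposition 3.4).

We write $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms. For Hermitian $X$ and $M\succ0$, set $\|X\|_M^2:=\operatorname{Tr}[(M^{-1}X)^2]$. This norm is nonincreasing in $M$. For $x>-1$, define

$$\psi(x):=\ln(1+x)-\frac{x}{1+x}=\int_0^1\frac{u\,x^2}{(1+ux)^2}\,du.\tag{2.2}$$

**Lemma 2.1 (Quadratic form of the objective).** *For quantum covariance matrices $V$ and $W=V+X$,*

$$f_V(W)=\frac12\int_0^1\operatorname{Tr}\psi\big(V_t^{-1/2}XV_t^{-1/2}\big)\,dt=\frac12\int_0^1\!\!\int_0^1u\,\|X\|_{V_t+uX}^2\,du\,dt.\tag{2.3}$$

*Proof.* Let $g(t)=\ln(\det W_t/\det V_t)$. Since $V+i\Omega=V_t+(1-t)i\Omega$, subtracting $f_V(V)=0$ from (P4) gives

$$2f_V(W)=g(0)+\int_0^1\big(\operatorname{Tr}[V_tW_t^{-1}]-2N+(1-t)g'(t)\big)\,dt.$$

Integrate the last term by parts. Both determinants are polynomials in $t$ that are positive on $[0,1)$, so $(1-t)g(t)\to0$ as $t\uparrow1$. The remaining integrand, $\operatorname{Tr}[V_tW_t^{-1}]-2N+g(t)$, is the first integrand in (2.3). The second equality follows from (2.2). ∎

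## 3 A three-mode family with a logarithmic gap

Changing the two-mode squeezing of two nearly empty modes is expensive in relative entropy, because the cost contains the logarithm of their inverse occupations. A random phase shared by many copies removes this logarithm. Our family is designed so that a Gaussian reference has no cheaper way to reach positive partial transpose (PPT).

### 3.1 The preparation and its separability threshold

Fix $\mu>0$ and $\eta,\zeta\in(0,1)$. Prepare a two-mode squeezed vacuum on $A_1B_0$ with mean photon number $\mu$ in each arm, and send $B_0$ through pure loss of transmissivity $\eta$. Add a thermal mode $A_0$ of mean photon number one. With $\kappa:=2\zeta/(1+\zeta)$, form

$$\hat a_2=\sqrt{1-\kappa}\,\hat a_0-\sqrt\kappa\,\hat b_0,\qquad\hat b=\sqrt\kappa\,\hat a_0+\sqrt{1-\kappa}\,\hat b_0.$$

Alice holds $A_1A_2$ and Bob holds $B$. Call this state $\rho_\eta$, suppressing $\mu$ and $\zeta$.

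We calculate in the modes $(A_1,B_0,A_0)$, listing positions before momenta. With $\Sigma:=\operatorname{diag}(-1,1,1)$, the covariance matrix is

$$V(M):=K\oplus\Sigma K\Sigma,\qquad K=I+2M,\qquad M=\begin{pmatrix}\mu&m&0\\m&\eta\mu&0\\0&0&1\end{pmatrix},\qquad m=\sqrt{\eta\mu(1+\mu)}.$$

For any real symmetric $M$, one fixed unitary transforms

$$V(M)+it\Omega\quad\text{into}\quad(K+t\Sigma)\oplus(K-t\Sigma).\tag{3.1}$$

To see this, conjugate by $I\oplus\Sigma$ and diagonalize the resulting $2\times2$ block structure. Let $w:=(0,-\sqrt\kappa,\sqrt{1-\kappa})^\top$ be the direction of the mode $A_2$.

**Lemma 3.1 (Separability threshold).** *A quantum covariance matrix of the form $V(M')$ is PPT exactly when $M'+ww^\top\succeq0$. The state $\rho_\eta$ is separable exactly when $\eta\le\zeta$.*

*Proof.* Partial transposition reverses the sign of $\Sigma$ on Bob's mode, replacing it by $\Sigma'=2ww^\top-I\preceq\Sigma$. Write $K'=I+2M'$. The condition $K'-\Sigma'\succeq0$ follows from physicality, and $K'+\Sigma'=2(M'+ww^\top)$. This proves the first claim.

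Set $y:=(0,1,y_3)^\top$, where $y_3:=\sqrt{\kappa(1-\kappa)}/(2-\kappa)\le\sqrt\zeta$. Taking the Schur complement of the last diagonal entry of $M+ww^\top$ amounts to restricting this form to $e_1$ and $y$. The result is

$$\begin{pmatrix}\mu&m\\m&\eta\mu+\zeta\end{pmatrix},\tag{3.2}$$

whose determinant is $\mu(\zeta-\eta)$. Bob holds one mode, so PPT is equivalent to separability [WW01]. ∎

### 3.2 A reference with one random phase

**Lemma 3.2 (Non-Gaussian reference).** *For $\eta\ge\zeta$ and every integer $s\ge1$,*

$$E_R(\rho_\eta^{\otimes s})\le s\mu\,\frac{(\eta-\zeta)^2}{2\zeta(1-\eta)}+1+\ln(1+s\mu).$$

*Proof.* Let $\Pi$ apply a common uniformly random phase to the $s$ copies of $A_1$. It is the pinching by their total photon number. By Lemma 3.1, $\tau:=\Pi(\rho_\zeta^{\otimes s})$ is separable. Since $\Pi(\tau)=\tau$,

$$D(\rho_\eta^{\otimes s}\|\tau)=\big[S(\Pi(\rho_\eta^{\otimes s}))-S(\rho_\eta^{\otimes s})\big]+D(\Pi(\rho_\eta^{\otimes s})\|\tau).$$

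The bracket is at most the Shannon entropy of the total photon number. That number has mean $s\mu$, so its entropy is at most $1+\ln(1+s\mu)$.

The state of $A_1B_0$ is $\sum_j|\phi_j\rangle\langle\phi_j|$, where

$$|\phi_j\rangle=\sum_l\left[\frac{\mu^{j+l}}{(1+\mu)^{j+l+1}}\binom{j+l}{l}\eta^l(1-\eta)^j\right]^{1/2}|j+l,l\rangle.$$

Hence $\Pi(\rho_\eta^{\otimes s})$ is block diagonal in the total photon numbers $k$ of $A_1$ and $l$ of $B_0$. Its $(k,l)$ block is $\eta^l(1-\eta)^{k-l}$ times an operator independent of $\eta$. The means of $l$ and $k-l$ are $s\mu\eta$ and $s\mu(1-\eta)$, and therefore

$$D(\Pi(\rho_\eta^{\otimes s})\|\tau)=s\mu\left[\eta\ln\frac\eta\zeta+(1-\eta)\ln\frac{1-\eta}{1-\zeta}\right].$$

Taylor's theorem at $\eta=\zeta$ bounds the last bracket by $(\eta-\zeta)^2/[2\zeta(1-\eta)]$. ∎

### 3.3 A lower bound for every Gaussian reference

**Theorem 3.3 (Logarithmic gap).** *Let $s$ be a sufficiently large integer, let $L=\ln s$, and let $\rho_{(s)}$ be the state above with*

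$$\mu=L^8/s,\qquad\zeta=L^{-4},\qquad\eta=\zeta(1+1/L)^2.$$

*Then*

$$E_R(\rho_{(s)}^{\otimes s})\le2L^2+cL,\qquad R_G(\rho_{(s)}^{\otimes s})\ge2L^2(L-8\ln L-c).\tag{3.3}$$

*Proof.* The first inequality is Lemma 3.2. By (P3), the second follows if we show that $f:=R_G(\rho_{(s)})$ obeys

$$f\ge(1-cL^{-3/2})\,2\mu L^{-6}\ln(1/\mu).\tag{3.4}$$

We may assume $f\le2\mu L^{-5}$, since otherwise (3.4) holds already.

The state is fixed by transposition of all modes. It is also fixed by the local unitaries that rotate $A_1$ through $-\varphi$ and both $A_2,B$ through $\varphi$. By (P1), the optimal PPT reference shares these symmetries. The first removes its position–momentum block, and the second then gives it the form $V(M+\Xi)$ with $\Xi$ real symmetric.

Set $M_t:=M+\operatorname{diag}(1-t,t,t)$, so that $K+(2t-1)\Sigma=2M_t$. Equations (2.3) and (3.1) give

$$f=\int_0^1\operatorname{Tr}\psi(M_t^{-1/2}\Xi M_t^{-1/2})\,dt\ge\int_0^1\psi(\|\Xi\|_{M_t})\,dt.$$

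For the inequality, bound each eigenvalue in the denominator of (2.2) by $\|\Xi\|_{M_t}$.

For $t\in[\mu,1)$ we have $t(1+\mu-t)\ge\mu$, and hence $m^2\le2\eta\,t(1+\mu-t)$. It follows that

$$M_t\preceq(1+cL^{-2})\operatorname{diag}(g_1,g_2,g_3),\qquad(g_1,g_2,g_3):=(1+\mu-t,\,t,\,2).$$

On $[0,\infty)$ the function $\psi$ is increasing, and $\psi(ax)\ge a^2\psi(x)$ for $0\le a\le1$. Thus

$$f\ge(1-cL^{-2})\int_\mu^1\psi(n_t)\,dt,\qquad n_t^2:=\sum_{j,k}\frac{\Xi_{jk}^2}{g_jg_k}.\tag{3.5}$$

We first use (3.5) to show that $\Xi$ is small. Note that $\psi(x)\ge x^2/[2(1+x)^2]$ for $x\ge0$. Keeping only $t\in[1/4,3/4]$, and then only $t\in[1-\mu,1)$, gives respectively

$$|\Xi_{jk}|\le c\sqrt\mu\,L^{-5/2}\quad\text{for all }j,k,\qquad\qquad|\Xi_{11}|\le c\mu L^{-5/2}.$$

Next, the PPT condition forces $\Xi_{12}$ away from zero. Apply the Cauchy–Schwarz inequality for the positive form $M+\Xi+ww^\top$ to $e_1$ and $y$. By (3.2),

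$$m+\Xi_{12}+y_3\Xi_{13}\le\sqrt{(\mu+\Xi_{11})(\zeta+\eta\mu+y^\top\Xi y)}\le\sqrt{\mu\zeta}\,(1+cL^{-5/2}).$$

Here we used that $\mu$ is exponentially small in $L$. Also $m\ge\sqrt{\mu\zeta}(1+1/L)$ and $|y_3\Xi_{13}|\le c\sqrt{\mu\zeta}\,L^{-5/2}$. Consequently

$$|\Xi_{12}|\ge\xi:=\sqrt\mu\,L^{-3}(1-cL^{-3/2}).$$

Finally, $n_t^2\ge2\xi^2/[t(1+\mu-t)]$, and the right side is at most $2L^{-6}$ on $[\mu,1)$. Equation (3.5) yields

$$f\ge(1-cL^{-2})\int_\mu^1\frac{\xi^2\,dt}{t(1+\mu-t)}=(1-cL^{-2})\frac{2\xi^2\ln(1/\mu)}{1+\mu},$$

which proves (3.4). ∎

## 4 Gaussian tests against arbitrary references

We now turn to the upper bound, so $\rho=\rho_V$ is an arbitrary Gaussian state. Relative entropy does not control the second moments of a non-Gaussian reference, because an unlikely event can carry arbitrarily much energy. We therefore replace quadratic entanglement witnesses by bounded Gaussian operators.

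### 4.1 Normalized quadratures and a covariance norm

From here on, replace $\hat r$ by $V^{-1/2}\hat r$, and transform $\Omega$, $\mathcal C$, and all covariance matrices by the corresponding congruence. We keep their names. Then $V=I$, while (P2), (P5), and (2.3) are unchanged. Set $C:=I+i\Omega$, so that $\bar C=2I-C$ and $0\preceq C\preceq2I$.

Choose an orthonormal basis $(e_\alpha)$, indexed by $\alpha=\pm1,\dots,\pm N$, with

$$Ce_\alpha=2p_\alpha e_\alpha,\qquad e_{-\alpha}=\bar e_\alpha,\qquad p_{-\alpha}=1-p_\alpha.$$

Write $X_{\alpha\beta}:=e_\alpha^\dagger Xe_\beta$ and $a_{\alpha\beta}:=p_\alpha(1-p_\beta)$. For complex symmetric $P$ and real symmetric $X$, define

$$v(P):=\operatorname{Tr}[P^\dagger CP\bar C]=4\sum_{\alpha,\beta}a_{\alpha\beta}|P_{\alpha\beta}|^2,\qquad\mathcal V(P):=\operatorname{Re}(CP\bar C),$$

$$|X|_*^2:=\sum_{\alpha,\beta}x_{\alpha\beta},\qquad x_{\alpha\beta}:=\frac{|X_{\alpha\beta}|^2}{8(a_{\alpha\beta}+a_{\beta\alpha})}.\tag{4.1}$$

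We use $0/0=0$ and allow $|X|_*=\infty$. The entries of $\mathcal V$ are

$$\mathcal V(P)_{\alpha\beta}=2\big(a_{\alpha\beta}P_{\alpha\beta}+a_{\beta\alpha}\overline{P_{\beta\alpha}}\big).\tag{4.2}$$

Thus $|X|_*$ is finite exactly when $X=\mathcal V(P)$ for some real symmetric $P$. Since $a_{\alpha\beta}+a_{\beta\alpha}\le1$, real symmetric matrices satisfy

$$\operatorname{Tr}[P\mathcal V(P)]=v(P)=4|\mathcal V(P)|_*^2,\qquad v(P)\le2\|P\|_{\rm F}^2,\qquad\|X\|_{\rm F}^2\le8|X|_*^2.\tag{4.3}$$

For real symmetric $P$ with $0\preceq P\preceq I/8$, define the *test*

$$\omega_P:=\mathbb E\,\exp\big(i\xi^\top\hat r+|\xi|^2/4\big),$$

where $\xi$ is a centered real Gaussian vector of covariance $2P$. This is a bounded operator, and $\operatorname{Tr}[\tau\omega_P]$ is continuous in $P$ for every trace-class $\tau$. For $P\succ0$, Fourier inversion gives

$$\omega_P=\sigma_\gamma/\operatorname{Tr}[\rho\sigma_\gamma],\qquad\gamma:=P^{-1}-I\succ I.\tag{4.4}$$

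Hence every test satisfies $\omega_P\ge0$ and $\operatorname{Tr}[\rho\omega_P]=1$.

### 4.2 Two estimates for the expectation of a test

The first estimate uses only the membership of a reference in $\mathcal F$. It relies on the following form of the Brascamp–Lieb inequality [CDP15, Theorem 1]. If jointly Gaussian real vectors $z_1,\dots,z_k$ have a covariance matrix bounded by twice its block-diagonal part, then

$$\mathbb E\prod_j|F_j(z_j)|\le\prod_j\big(\mathbb E|F_j(z_j)|^2\big)^{1/2}\tag{4.5}$$

for all measurable functions $F_j$.

**Lemma 4.1 (Exponentiated witness).** *Let $0\preceq P\preceq I/8$, $W\in\mathcal C$, and $G:=P(I+(W-I)P)^{-1}$. If $W$ minimizes $W'\mapsto\operatorname{Tr}[GW']$ on $\mathcal C$, then every $\tau\in\mathcal F$ obeys*

$$\operatorname{Tr}[\tau\omega_P]\le\det(I+(W-I)P)^{-1/2}.$$

*Proof.* We first show, in the original canonical coordinates, that every Gaussian state $\sigma_\gamma$ satisfies

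$$\operatorname{Tr}[\tau\sigma_\gamma]\le\sup_{W'\in\mathcal C}2^N\det(\gamma+W')^{-1/2}.\tag{4.6}$$

In the Rains case, $\operatorname{Tr}[\tau\sigma_\gamma]\le\|\sigma_\gamma^\Gamma\|$. Take a Williamson decomposition $T\gamma T=S(\bigoplus_j\nu_jI_2)S^\top$. The eigenvalues of $\sigma_\gamma^\Gamma$ are the products $\prod_j\frac2{\nu_j+1}\big(\frac{\nu_j-1}{\nu_j+1}\big)^{k_j}$ with integers $k_j\ge0$ [VW02]. Its norm is therefore $\prod_j2/(\nu_j+1)$. This is the value in (4.6) at $W'=TSS^\top T\in\mathcal C$.

In the separable case it suffices to consider pure product states. Let $\Psi$ be a centered Gaussian purification of $\sigma_\gamma$, with the purifying system regarded as a third party. Maximize its overlap with products of three centered pure Gaussian states. By (2.1), the overlap tends to zero as their covariance matrices become unbounded, so the maximum is attained. Local Gaussian unitaries take a maximizer to the vacuum, and then

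$$\Psi=\Psi_0\exp\Big(\tfrac12\sum_{j,k}U_{jk}\hat a_j^\dagger\hat a_k^\dagger\Big)|0\rangle,\qquad U=U^\top,\quad\|U\|<1.$$

Stationarity under local squeezing forces $U_{jk}=0$ whenever $j$ and $k$ belong to the same party.

Let $z=(z_1,z_2,z_3)$ be a centered complex Gaussian vector with $\mathbb Ezz^\dagger=I$ and $\mathbb Ezz^\top=U$. Its real covariance matrix has eigenvalues $(1\pm u)/2\in(0,1)$, where $u$ runs over the singular values of $U$. Its three diagonal blocks equal $I/2$, so (4.5) applies.

For unit vectors $\phi_j$ of finite photon support, set $F_j(z_j):=\langle\phi_j|e^{z_j\cdot\hat a^\dagger}|0\rangle$. Each $z_j$ is a standard circular Gaussian vector, so $\mathbb E|F_j(z_j)|^2=1$. The Gaussian moment formula and (4.5) give

$$|\langle\phi_1\otimes\phi_2\otimes\phi_3|\Psi\rangle|=|\Psi_0|\,\big|\mathbb E[F_1(z_1)F_2(z_2)F_3(z_3)]\big|\le|\Psi_0|.$$

By density this holds for all unit vectors. Maximizing over $\phi_3$ shows that every product state of $AB$ has overlap at most $|\Psi_0|^2$ with $\sigma_\gamma$. The Gaussian maximizer attains this value, which proves (4.6).

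Return to normalized coordinates and put $Z:=P(I-P)^{-1}$. For $P\succ0$, equations (4.4) and (4.6) give

$$\operatorname{Tr}[\tau\omega_P]\le\sup_{W'\in\mathcal C}\det(I+(W'-I)P)^{-1/2}=\det(I-P)^{-1/2}\sup_{W'\in\mathcal C}\det(I+W'Z)^{-1/2}.$$

Since $\det(I+W'Z)$ is nondecreasing in $Z$, approximation of $P$ from above extends this inequality to singular $P$.

It remains to identify the supremum. Any geometric-mean path can be written as $W'(s)=Be^{sH}B^\top$ with $H$ real and diagonal. Expanding in principal minors of $B^\top ZB\succeq0$ expresses $\det(I+W'(s)Z)$ as a nonnegative combination of exponentials in $s$. Its logarithm is therefore convex in $s$. Along a path in $\mathcal C$ starting at $W$, the initial derivative is $\operatorname{Tr}[G\dot W'(0)]\ge0$. By (P2), $W$ is a global optimizer. ∎

The second estimate uses only the relative entropy of the reference. It starts from the variational bound for measured relative entropy [BFT17], which was applied to continuous-variable resources in [FLTP23].

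**Lemma 4.2 (Variance bound).** *For $0\preceq P\preceq I/8$ and every positive trace-class $\tau$,*

$$-\ln\operatorname{Tr}[\tau\omega_P]\le D(\rho\|\tau)+\tfrac14(1+c\|P\|)\,v(P).$$

*Proof.* By continuity we may assume $P\succ0$. Measuring in the eigenbasis of $\omega_P$ and applying Jensen's inequality gives

$$-\ln\operatorname{Tr}[\tau\omega_P]\le D(\rho\|\tau)-\operatorname{Tr}[\rho\ln\omega_P].$$

Put $x:=P^{1/2}CP^{1/2}$ and $y:=\bar x$. These matrices are positive semidefinite, with $x+y=2P$ and $\operatorname{Tr}[xy]=v(P)$. Equations (P4), (2.1), and (4.4) give

$$\begin{aligned}-2\operatorname{Tr}[\rho\ln\omega_P]&=\int_0^1\operatorname{Tr}[C(P^{-1}-I+it\Omega)^{-1}]\,dt+\ln\det(I-P)\\&=\sum_{k\ge1}\left\{\int_0^1\operatorname{Tr}\Big[x\big(\tfrac{1-t}2x+\tfrac{1+t}2y\big)^{k-1}\Big]dt-\frac1k\operatorname{Tr}\Big[\big(\tfrac{x+y}2\big)^k\Big]\right\}.\end{aligned}$$

Expand each term into words in $x$ and $y$. The words involving only one letter cancel, because $\operatorname{Tr}x^k=\operatorname{Tr}y^k$ and $\int_0^1(\frac{1-t}2)^{k-1}dt=2/(k2^k)$. The term $k=1$ vanishes, and the term $k=2$ equals $v(P)/2$.

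Every remaining word contains, cyclically, a junction $xy$ and a junction $yx$. Split each letter into two square roots. Hölder's inequality, with the Frobenius norm at those two junctions, bounds the absolute trace by

$$(2\|P\|)^{k-2}\|x^{1/2}y^{1/2}\|_{\rm F}^2=(2\|P\|)^{k-2}v(P).$$

For each $k$, the absolute values of the coefficients sum to at most $2$. Summing over $k\ge3$ completes the proof. ∎

## 5 From Gaussian tests to Gaussian references

We reach $\mathcal C$ from the input covariance matrix by two changes. A symmetric perturbation $X$ is charged quadratically, and positive noise $Y$ is charged by a logarithmic determinant. We first bound the Gaussian entanglement in terms of any such pair. We then show that if every pair is expensive, some test separates $\rho$ from all of $\mathcal F$.

### 5.1 The relative-entropy cost of a covariance change

For a noise level $h>0$, refine the norm (4.1) to

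$$|X|_h^2:=\frac12\sum_{\alpha,\beta}x_{\alpha\beta}\big(3+|\ell_{\alpha\beta}(h)|\big),\qquad\ell_{\alpha\beta}(h):=\ln\frac{(2p_\alpha+h)(2-2p_\beta+h)}{(2p_\beta+h)(2-2p_\alpha+h)}.\tag{5.1}$$

Since $|\ell_{\alpha\beta}(h)|\le2\ln(1+2/h)$, we have

$$|X|_h^2\le\big(\tfrac32+\ln(1+2/h)\big)|X|_*^2.\tag{5.2}$$

**Lemma 5.1 (Cost of a covariance change).** *Suppose that $I+X+Y\in\mathcal C$, where $|X|_*<\infty$ and $Y\succeq0$. For $h>0$ and $0<\delta\le1/2$,*

$$E^G(\rho)\le(1-\delta)^{-2}\Big(|X|_h+\sqrt2\,\delta^{-1}|X|_*+\sqrt{Nh}\Big)^2+\ln\det(I+Y).$$

*Proof.* The matrix $I+X$ may be unphysical, so we begin by adding noise. Define $B$ by

$$B_{\alpha\beta}:=\frac{\sqrt{2p_\alpha}\,X_{\alpha\beta}}{2(p_\alpha+p_\beta)}.$$

Then $X=C^{1/2}B+B^\dagger C^{1/2}$ and

$$\|B\|_{\rm F}^2=\sum_{\alpha,\beta}\frac{|X_{\alpha\beta}|^2}{4(p_\alpha+p_\beta)}\le2|X|_*^2.$$

Set $Z:=hI+2\delta^{-2}\operatorname{Re}(B^\dagger B)$, so that $\frac12\operatorname{Tr}Z\le Nh+2\delta^{-2}|X|_*^2$. Completing a square gives

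$$X\succeq-\delta C-\delta^{-1}B^\dagger B\succeq-\delta(C+Z).$$

Taking convex combinations with the complex conjugate inequality gives $X\succeq-\delta(V_t+Z)$. Therefore

$$V_t+u(X+Z)\succeq(1-\delta)(V_t+uZ)\qquad(0\le t,u\le1).\tag{5.3}$$

In particular, $W:=I+X+Z$ is a quantum covariance matrix and $W\succeq I/2$. Since $W+Y\in\mathcal C$, facts (P1) and (P5) imply

$$E^G(\rho)\le f_V(W)+\tfrac12\ln\det(I+2Y)\le f_V(W)+\ln\det(I+Y).$$

By (2.3), (5.3), and the triangle inequality,

$$(1-\delta)\sqrt{f_V(W)}\le\left[\frac12\iint u\|X\|^2_{V_t+uhI}\,du\,dt\right]^{1/2}+\left[\frac12\iint u\|Z\|^2_{(1-t)I+uZ}\,du\,dt\right]^{1/2}.\tag{5.4}$$

An eigenvalue $z$ of $Z$ contributes $\iint uz^2(1-t+uz)^{-2}\,dt\,du\le z$ to the last integral. The second bracket is thus at most $\frac12\operatorname{Tr}Z$.

For the first bracket, let $n_+$ and $n_-$ be the numerator and denominator in (5.1) at noise level $uh$, and put $\ell=\ln(n_+/n_-)$. The norm $\|X\|_{V_t+uhI}$ is even in $t$, so we may average over $t\in[-1,1]$. The coefficient of $|X_{\alpha\beta}|^2$ in that average is

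$$\frac12\int_{-1}^1\frac{dt}{(1+uh+t(2p_\alpha-1))(1+uh+t(2p_\beta-1))}=\frac{\ell\coth(\ell/2)}{n_++n_-}\le\frac{2+|\ell|}{4(a_{\alpha\beta}+a_{\beta\alpha})}.$$

Moreover $|\ell|\le|\ell_{\alpha\beta}(h)|+2\ln(1/u)$. Integration against $u\,du$ bounds the first bracket in (5.4) by $|X|_h^2$. ∎

### 5.2 The test associated with an optimal change

The next statement includes a center $X_0$ and a weight $b$ for use in Section 6. The present section needs only $X_0=0$ and $b=1$.

**Proposition 5.2 (Test from a Lagrange multiplier).** *Let $0<\theta\le1/24$, $0<b\le1$, and $|X_0|_*\le1$. The minimum*

$$J:=\min\left\{b^{-1}|X-X_0|_*^2+\tfrac12\ln\det(I+\theta Y):\ Y\succeq0,\ I+X+Y\in\mathcal C\right\}\tag{5.5}$$

*is attained. Put $J_+:=J+|X_0|_*^2$. There is a real symmetric $P$ with $0\preceq P\preceq2\theta I$ and $b\,v(P)\le cJ_+$ such that every $\tau\in\mathcal F$ obeys*

$$J\le-\ln\operatorname{Tr}[\tau\omega_P]-\tfrac12\operatorname{Tr}[PX_0]-\tfrac b4v(P)+c\theta J_+.\tag{5.6}$$

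*Proof.* The feasible set is closed and nonempty, and the sublevel sets of the objective are compact. Let $(X,Y)$ be a minimizer, and put $W:=I+X+Y$ and $H:=(\theta^{-1}I+Y)^{-1}$.

Replace the logarithmic determinant by its tangent at $Y$, which lies above it. Then $(X,Y,W)$ also minimizes the convex function $b^{-1}|X'-X_0|_*^2+\frac12\operatorname{Tr}[HY']$ over $Y'\succeq0$ and $W'\in\mathcal C$, subject to $W'=I+X'+Y'$. Taking $X'=X_0$ and $Y'$ large verifies Slater's condition. Let $G/2$ be a multiplier for the equality constraint.

The optimality condition for $W'$ says that $W$ minimizes $\operatorname{Tr}[GW']$ on $\mathcal C$. In particular, $G\succeq0$ by (P2). The other conditions are

$$X-X_0=b\,\mathcal V(G),\qquad G\preceq H,\qquad(H-G)Y=0.$$

By (4.3),

$$J=\tfrac b4v(G)+\tfrac12\ln\det(I+\theta Y),\qquad\|X\|_{\rm F}^2\le16J_+,\qquad\|X\|\le\sqrt8+4\theta\le3.\tag{5.7}$$

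The matrix $G$ agrees with $H$ on the range of $Y$, and hence preserves both that range and $\ker Y$. Define

$$G_1:=G(I-YG)^{-1},\qquad P:=G_1(I-XG_1)^{-1}.$$

Then $G_1$ equals $\theta I$ on the range of $Y$ and equals $G$ on $\ker Y$. Thus $0\preceq G_1\preceq\theta I$ and $0\preceq P\preceq2\theta I$. The identity $I-(W-I)G=(I-XG_1)(I-YG)$ shows that

$$I+(W-I)P=(I-YG)^{-1}(I-XG_1)^{-1},\qquad G=P(I+(W-I)P)^{-1}.$$

Lemma 4.1 applies. Since $(I-YG)^{-1}=I+\theta Y$ and $-\ln\det(I-XG_1)\ge\operatorname{Tr}[G_1X]$, it gives

$$-\ln\operatorname{Tr}[\tau\omega_P]\ge\tfrac12\ln\det(I+\theta Y)+\tfrac12\operatorname{Tr}[G_1X].\tag{5.8}$$

We finally compare $G$, $G_1$, and $P$. If $y_j$ are the eigenvalues of $Y$, then

$$\|G_1-G\|_{\rm F}^2=\theta^2\sum_j\Big(\frac{\theta y_j}{1+\theta y_j}\Big)^2\le2\theta^2J,\qquad\|P-G_1\|_{\rm F}=\|G_1XP\|_{\rm F}\le2\theta^2\|X\|_{\rm F}.$$

All three matrices are therefore within $c\theta\sqrt{J_+}$ of one another in Frobenius norm. Together with (4.3) and $b\,v(G)\le4J$, this gives

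$$\operatorname{Tr}[G_1X]\ge\operatorname{Tr}[PX_0]+b\,v(G)-c\theta J_+,\qquad b\,v(P)\le b\,v(G)+c\theta J_+\le cJ_+.$$

Substituting in (5.8) and using (5.7) proves (5.6). ∎

### 5.3 Comparison with the regularized quantities

**Theorem 5.3 (Regularized comparison).** *Let $\rho$ be a bipartite Gaussian state of $N$ modes. If $\epsilon>0$ and $\epsilon\ge E^\infty(\rho)$, then*

$$E^G(\rho)\le\epsilon\,(L+cL^{3/4}),\qquad L:=\ln(e+N/\epsilon).$$

*Proof.* Suppose first that some $\tau\in\mathcal F$ has $D(\rho\|\tau)\le\epsilon$. Apply Proposition 5.2 with $X_0=0$ and $b=1$. The leading variance term of Lemma 4.2 cancels in (5.6), leaving $J\le\epsilon+c\theta J$.

Fix an absolute constant $\theta_0\le1/24$ such that $c\theta_0\le1/2$ both here and in (5.6). For $\theta\le\theta_0$, a minimizer in (5.5) satisfies

$$|X|_*^2+\tfrac12\ln\det(I+\theta Y)\le\frac{\epsilon}{1-c\theta}\le2\epsilon.\tag{5.9}$$

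Concavity of the logarithm gives $\ln\det(I+Y)\le\theta^{-1}\ln\det(I+\theta Y)\le4\epsilon/\theta$. Now use Lemma 5.1 and (5.2) with $h=\epsilon/N$ and $\delta=\theta=\theta_0L^{-1/4}$:

$$E^G(\rho)\le(1+c\theta)\big(\sqrt{L+3}+c/\theta\big)^2\epsilon+4\epsilon/\theta\le\epsilon\,(L+cL^{3/4}).$$

If $\epsilon>E^\infty(\rho)$, then $E(\rho^{\otimes s})<s\epsilon$ for some $s$. Apply the bound just proved to $\rho^{\otimes s}$, which has $sN$ modes, and use (P3). The value of $L$ is unchanged. The case $\epsilon=E^\infty(\rho)>0$ follows by continuity. ∎

## 6 Weak entanglement and the sharp ratio

Theorem 5.3 gives the upper bound in (1.1) unless the total entanglement is small. In that case a good reference $\tau$ is close to $\rho$, and we can read a covariance change directly from $\tau$. The point is that $D(\rho\|\tau)$ already accounts for the large logarithmic weights in (5.1).

### 6.1 The two-particle component of a reference

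The Hilbert–Schmidt operators form the Hilbert space of $2N$ modes, with inner product $\langle B,B'\rangle=\operatorname{Tr}[B^\dagger B']$ and norm $\|\cdot\|_2$. The vector $\rho^{1/2}$ is a centered pure Gaussian state, even when $\rho$ is nonfaithful. It is therefore the vacuum of suitable annihilation operators $\hat a$. Left multiplication by the quadratures takes the form

$$\hat r=F\hat a+\bar F\hat a^\dagger,\qquad FF^\dagger=C/2,\qquad\|F\|\le1.\tag{6.1}$$

For complex symmetric $Q$, let $A(Q):=\hat r^\top Q\hat r-\frac12\operatorname{Tr}Q$. This is the normal-ordered form of $\hat r^\top Q\hat r$ with respect to $\hat a$. Thus $A(Q)\rho^{1/2}$ is a two-particle vector, and Wick's formula gives

$$\langle A(Q)\rho^{1/2},A(P)\rho^{1/2}\rangle=\tfrac12\operatorname{Tr}[Q^\dagger CP\bar C]=2\sum_{\alpha,\beta}a_{\alpha\beta}\overline{Q_{\alpha\beta}}P_{\alpha\beta}.\tag{6.2}$$

**Proposition 6.1 (Covariance change from a nearby reference).** *There is an absolute constant $\epsilon_0>0$ with the following property. If $\tau\ge0$, $\operatorname{Tr}\tau\le1$, and $D(\rho\|\tau)\le\epsilon$ with $0<\epsilon\le\epsilon_0$, then some real symmetric $X_0$ satisfies*

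$$|X_0|_*^2\le2\epsilon,\qquad|X_0|_{\epsilon/N}^2\le\epsilon\left(\ln N+c+\frac{c\ln N}{\ln(1/\epsilon)}\right).\tag{6.3}$$

*Moreover, every test with $v(P)\le1/2$ obeys*

$$-\ln\operatorname{Tr}[\tau\omega_P]\le\tfrac12\operatorname{Tr}[PX_0]+c\epsilon+c\sqrt\epsilon\,v(P).\tag{6.4}$$

*Proof.* Put $\Delta:=\tau^{1/2}-\rho^{1/2}$. Take complete eigenbases $|i\rangle$ of $\rho$ and $|j\rangle$ of $\tau$, with eigenvalues $\rho_i$ and $\tau_j$. As in the construction of Nussbaum and Szkoła [NS09],

$$\sum_{i,j}|\langle j|i\rangle|^2\Big(\rho_i\ln\frac{\rho_i}{\tau_j}-\rho_i+\tau_j\Big)=D(\rho\|\tau)-1+\operatorname{Tr}\tau.\tag{6.5}$$

Each parenthesis is at least $(\sqrt{\tau_j}-\sqrt{\rho_i})^2$, and $\langle j|\Delta|i\rangle=(\sqrt{\tau_j}-\sqrt{\rho_i})\langle j|i\rangle$. Hence

$$\|\Delta\|_2^2+1-\operatorname{Tr}\tau\le\epsilon.\tag{6.6}$$

Let $A(Q)\rho^{1/2}$ be the orthogonal projection of $\Delta$ onto the finite-dimensional space of vectors of this form. Set

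$$X_0:=2\mathcal V(Q),\qquad q_{\alpha\beta}:=2a_{\alpha\beta}|Q_{\alpha\beta}|^2.$$

Then $\sum q_{\alpha\beta}\le\|\Delta\|_2^2\le\epsilon$. By (4.2), the numbers $x_{\alpha\beta}$ associated with $X_0$ satisfy

$$x_{\alpha\beta}\le\frac{\big(\sqrt{a_{\alpha\beta}q_{\alpha\beta}}+\sqrt{a_{\beta\alpha}q_{\beta\alpha}}\big)^2}{a_{\alpha\beta}+a_{\beta\alpha}}\le q_{\alpha\beta}+q_{\beta\alpha}.\tag{6.7}$$

This proves the first bound in (6.3). The second is proved in Appendix A.

For (6.4), let $A^+$ be the part of $A(P)$ containing two creation operators. Normal ordering in the definition of the test gives

$$\omega_P\rho^{1/2}=\mathbb E\,e^{i\xi^\top\bar F\hat a^\dagger}\rho^{1/2}=\sum_{k\ge0}\frac{(-A^+)^k}{k!}\rho^{1/2}.$$

We have $A^+\rho^{1/2}=A(P)\rho^{1/2}$, with squared norm $v(P)/2$. Symmetrization of tensors is a contraction, so the $k$th summand has squared norm at most $\binom{2k}k2^{-k}(v(P)/2)^k\le v(P)^k$. The summands are orthogonal. Those with $k\ge2$ therefore have total norm at most $\sqrt2\,v(P)$.

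Equation (6.6) says that $2\operatorname{Re}\langle\Delta,\rho^{1/2}\rangle\ge-\epsilon$. Equation (6.2) gives $2\operatorname{Re}\langle\Delta,A(P)\rho^{1/2}\rangle=\frac12\operatorname{Tr}[PX_0]$. Dropping the nonnegative term $\langle\Delta,\omega_P\Delta\rangle$, we obtain

$$\operatorname{Tr}[\tau\omega_P]\ge1+2\operatorname{Re}\langle\Delta,\omega_P\rho^{1/2}\rangle\ge1-z,\qquad z:=\epsilon+\tfrac12\operatorname{Tr}[PX_0]+3\sqrt\epsilon\,v(P).$$

By Cauchy–Schwarz, $|z|\le c\sqrt\epsilon\le1/2$ when $\epsilon_0$ is small. The inequality $-\ln(1-z)\le z+z^2$ proves (6.4). ∎

### 6.2 The approximation ratio and its consequences

**Theorem 6.2 (Sharp approximation ratio).** *Let $(E,E^G)$ be $(E_R,E_R^G)$ or $(R,R_G)$. Every bipartite Gaussian state of $N\ge2$ modes satisfies*

$$E(\rho)\le E^G(\rho)\le\big(\ln N+c(\ln N)^{3/4}\big)E(\rho).\tag{6.8}$$

*For every sufficiently large $N$, some $N$-mode Gaussian state satisfies*

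$$R_G(\rho)\ge(\ln N-8\ln\ln N-c)\,E_R(\rho),\qquad R(\rho)>0.\tag{6.9}$$

*In particular, $\Lambda_N=(1+o(1))\ln N$ for both measures.*

*Proof.* For (6.9), take $s=\lfloor N/3\rfloor$ in Theorem 3.3 and give Alice the remaining modes in the vacuum state. Adding them neither increases $E_R$ nor decreases $R_G$. Positivity of $R$ follows from (6.8), because $R_G>0$.

For (6.8), fix $\epsilon>E(\rho)$ and choose $\tau\in\mathcal F$ with $D(\rho\|\tau)\le\epsilon$. We prove the upper bound with $\epsilon$ in place of $E(\rho)$, decreasing the absolute constant $\epsilon_0$ where necessary. If $\epsilon\ge\epsilon_0e^{-\sqrt{\ln N}}$, then $\ln(e+N/\epsilon)\le\ln N+c\sqrt{\ln N}$, and Theorem 5.3 suffices.

Suppose that $\epsilon<\epsilon_0e^{-\sqrt{\ln N}}$. Take $X_0$ from Proposition 6.1, and apply Proposition 5.2 with $\theta=\theta_0$ and $b=\epsilon^{1/3}$. The pair in (5.9) is feasible for this problem, which gives the preliminary bound $J\le10\epsilon/b$. Therefore

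$$v(P)\le c\epsilon/b^2=c\epsilon^{1/3}\le1/2,$$

and we may substitute (6.4) in (5.6). The terms containing $\operatorname{Tr}[PX_0]$ cancel, leaving

$$J\le c\epsilon+\big(c\sqrt\epsilon-\tfrac14\epsilon^{1/3}\big)v(P)+\tfrac12(J+2\epsilon).$$

The coefficient of $v(P)$ is negative, so $J\le c\epsilon$. The minimizer $(X,Y)$ consequently satisfies

$$|X-X_0|_*^2\le c\epsilon^{4/3},\qquad|X|_*^2\le c\epsilon,\qquad\ln\det(I+Y)\le c\epsilon.$$

Set $h=\epsilon/N$. Since $\ln N\le\ln^2(1/\epsilon)$, equation (5.2) gives

$$|X-X_0|_h^2\le c\epsilon^{4/3}\ln(N/\epsilon)\le c\epsilon.$$

Equation (6.3) gives $|X_0|_h^2\le\epsilon(\ln N+c\sqrt{\ln N})$. Hence $|X|_h\le\sqrt\epsilon\,(\sqrt{\ln N}+c)$. Lemma 5.1 with $\delta=\frac13(\ln N)^{-1/4}$ now yields

$$E^G(\rho)\le\epsilon\big(\ln N+c(\ln N)^{3/4}\big).$$

Let $\epsilon\downarrow E(\rho)$. ∎

The covariance optimization of [MW26] therefore determines the unrestricted measures to within a logarithmic factor. Its relation to their regularizations is different, since that ratio is unbounded at a fixed number of modes.

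**Corollary 6.3 (Regularization and nonadditivity).** *For either measure, the three-mode states of Theorem 3.3 satisfy, as $s\to\infty$,*

$$E^G(\rho_{(s)})=(1+o(1))\,E^\infty(\rho_{(s)})\ln\frac1{E^\infty(\rho_{(s)})},\qquad0<E^\infty(\rho_{(s)})\to0.$$

*Moreover, for all sufficiently large $s$,*

$$c^{-1}\ln s\le\sup_\rho\frac{s\,E(\rho)}{E(\rho^{\otimes s})}\le(1+o(1))\ln s,$$

*where the supremum is over three-mode Gaussian states with $E(\rho)>0$.*

*Proof.* With $L=\ln s$, let $\epsilon_s:=(2L^2+cL)/s$ be the bound per copy in (3.3). Then $E^\infty(\rho_{(s)})\le\epsilon_s$ and $E^G(\rho_{(s)})\ge(1-o(1))\epsilon_s\ln(1/\epsilon_s)$. Since $x\ln(1/x)$ increases near zero, this gives the lower estimate in the first claim. Theorem 5.3 gives the upper estimate and the positivity of $E^\infty$.

For the second claim, (P3) and (6.8) give

$$sE(\rho)\le E^G(\rho^{\otimes s})\le(1+o(1))\ln(3s)\,E(\rho^{\otimes s})$$

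for every three-mode Gaussian state. Conversely, (6.8) with $N=3$ gives $sE(\rho_{(s)})\ge c^{-1}E^G(\rho_{(s)}^{\otimes s})$. Apply (3.3). ∎

Distillable entanglement and distillable key are both at most $E_R^\infty$ [MW26, Proposition 7.1]. The Gaussian converses can thus exceed both rates by an arbitrarily large factor on three modes.

## 7 Conclusion

### 7.1 Summary

On Gaussian states of $N$ modes, non-Gaussian references can improve Gaussian REE and Gaussian Rains entanglement by a factor $(1+o(1))\ln N$, and by no more (Theorem 6.2). A single random phase applied to a separable Gaussian reference achieves this factor on our examples. After regularization, the mode number is replaced by the inverse entanglement per mode. The leading constant is again optimal as that entanglement tends to zero (Theorem 5.3 and Corollary 6.3).

### 7.2 Future directions

We have not optimized the absolute constants, and the exact value of $\Lambda_N$ is open even for $N=2$. The second-order terms in (1.1) do not match. It is also natural to ask whether $N$ in (6.8) can be replaced by the smaller local mode number, up to an additive constant in the ratio. A positive answer would give a constant-factor approximation whenever one party holds a single mode.

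## References

[BBH21] M. Berta, F. G. S. L. Brandão, and C. Hirche. On composite quantum hypothesis testing. *Commun. Math. Phys.* 385, 55 (2021).

[BFT17] M. Berta, O. Fawzi, and M. Tomamichel. On variational expressions for quantum relative entropies. *Lett. Math. Phys.* 107, 2239 (2017).

[BP26] M. Barber and S. Pirandola. PPT-assisted capacities of bosonic Gaussian channels. arXiv:2610.26783.

[CDP15] W.-K. Chen, N. Dafnis, and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280, 643 (2015).

[FLTP23] G. Ferrari, L. Lami, T. Theurer, and M. B. Plenio. Asymptotic state transformations of continuous variable resources. *Commun. Math. Phys.* 398, 291 (2023).

[FO24] S. T. Flammia and R. O'Donnell. Quantum chi-squared tomography and mutual information testing. *Quantum* 8, 1381 (2024).

[GA26] Y. Gao and G. Adesso. Gaussian is all you need: Rényi optimizers and optical channel simulation. arXiv:2611.33955.

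[HMH09] F. Hiai, M. Mosonyi, and M. Hayashi. Quantum hypothesis testing with group symmetry. *J. Math. Phys.* 50, 103304 (2009).

[MW26] H. K. Mishra and M. M. Wilde. Gaussian entanglement and quantum communication: geodesic optimization and multimode bounds. arXiv:2610.18827.

[NS09] M. Nussbaum and A. Szkoła. The Chernoff lower bound for symmetric quantum hypothesis testing. *Ann. Statist.* 37, 1040 (2009).

[Pir26] S. Pirandola. Energy-constrained two-way capacity bounds for noisy Gaussian channels. arXiv:2610.08786.

[Rai01] E. M. Rains. A semidefinite program for distillable entanglement. *IEEE Trans. Inf. Theory* 47, 2921 (2001).

[VP98] V. Vedral and M. B. Plenio. Entanglement measures and purification procedures. *Phys. Rev. A* 57, 1619 (1998).

[VW02] G. Vidal and R. F. Werner. Computable measure of entanglement. *Phys. Rev. A* 65, 032314 (2002).

[WW01] R. F. Werner and M. M. Wolf. Bound entangled Gaussian states. *Phys. Rev. Lett.* 86, 3658 (2001).

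## Appendix A. The weighted two-particle estimate

This appendix proves the second bound in (6.3). We keep the notation from the proof of Proposition 6.1 and assume $\epsilon_0\le1/16$. With $\ln_+x:=\max\{0,\ln x\}$, define

$$\lambda_{\alpha\beta}:=\ln_+\frac{a_{\alpha\beta}}{a_{\beta\alpha}+\epsilon}.$$

We first show that the relative entropy controls these weights. We then compare them with the weights in (5.1).

### A.1 Relative entropy controls the logarithmic weights

**Lemma A.1 (Weighted projection bound).** *Under the assumptions of Proposition 6.1,*

$$\sum_{\alpha,\beta}q_{\alpha\beta}\lambda_{\alpha\beta}\le c\epsilon.$$

*Proof.* For an integer $k\ge1$, let $s_k$ be the sum of $q_{\alpha\beta}$ over the pairs with $\lambda_{\alpha\beta}\ge k$. Since $\sum q_{\alpha\beta}\le\epsilon$, it suffices to prove $\sum_ks_k\le c\epsilon$.

Fix $k$ with $s_k>0$. Form $Q'$ from $Q/\sqrt{s_k}$ by keeping only the entries with $\lambda_{\alpha\beta}\ge k$. In our basis, complex symmetry means $Q_{\alpha\beta}=Q_{-\beta,-\alpha}$. The weights have the same symmetry, so $Q'$ is complex symmetric. For $A:=A(Q')$, equation (6.2) gives

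$$\|A\rho^{1/2}\|_2=1,\qquad\langle\Delta,A\rho^{1/2}\rangle=\sqrt{s_k},$$

$$\|A^\dagger\rho^{1/2}\|_2^2+2\epsilon\|Q'\|_{\rm F}^2=2\sum_{\alpha,\beta}(a_{\beta\alpha}+\epsilon)|Q'_{\alpha\beta}|^2\le e^{-k}.\tag{A.1}$$

By (6.1), $A^\dagger$ is a normal-ordered quadratic polynomial whose coefficient matrices have Frobenius norm at most $2\|Q'\|_{\rm F}$. Its norm on two-particle vectors is therefore at most $c\|Q'\|_{\rm F}$. In particular,

$$\|A^\dagger A\rho^{1/2}\|_2\le c\,e^{-k/2}/\sqrt\epsilon.\tag{A.2}$$

We next truncate $A$, regarded as a closed operator on the Hilbert space of $AB$. Put $\nu:=e^{-3k/8}/\sqrt\epsilon$ and $A_\nu:=A\,\mathbf 1[A^\dagger A\le\nu^2]$. Then $\|A_\nu\|\le\nu$. The spectral theorem and (A.2) give

$$\|(A-A_\nu)\rho^{1/2}\|_2\le\nu^{-1}\|A^\dagger A\rho^{1/2}\|_2\le c\,e^{-k/8}.$$

Using $\tau^{1/2}=\rho^{1/2}+\Delta$ and (A.1), we also have

$$\|\tau^{1/2}A_\nu\|_2=\|A_\nu^\dagger\tau^{1/2}\|_2\le\|A^\dagger\rho^{1/2}\|_2+\nu\|\Delta\|_2\le2e^{-3k/8}.$$

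Let $\mathsf E_k$ project the Hilbert–Schmidt space onto the span of the operators $|j\rangle\langle i|$ with $\tau_j\ge e^{-k/2}\rho_i$. Comparing matrix entries gives $\|\mathsf E_k(A_\nu\rho^{1/2})\|_2\le e^{k/4}\|\tau^{1/2}A_\nu\|_2$. The preceding two estimates then imply $\|\mathsf E_k(A\rho^{1/2})\|_2\le c\,e^{-k/8}$. Therefore

$$\sqrt{s_k}=\langle\Delta,A\rho^{1/2}\rangle\le\|(1-\mathsf E_k)\Delta\|_2+c\sqrt\epsilon\,e^{-k/8}.$$

Square and sum over $k$. The second term contributes at most $c\epsilon$. For the first,

$$\sum_{k\ge1}\|(1-\mathsf E_k)\Delta\|_2^2\le2\sum_{\tau_j<\rho_i}|\langle j|i\rangle|^2(\sqrt{\rho_i}-\sqrt{\tau_j})^2\ln\frac{\rho_i}{\tau_j}.$$

For $0<x<1$ we have $(1-\sqrt x)^2\ln(1/x)\le c\,(\ln(1/x)-1+x)$. Indeed, the ratio of the two expressions is continuous and has limits $1$ and $0$ at the endpoints. By (6.5), the last sum is at most $c\epsilon$. ∎

### A.2 Comparison of the two sets of weights

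When $\lambda_{\alpha\beta}>0$, equation (6.7) gives

$$x_{\alpha\beta}\le2q_{\alpha\beta}+2\frac{a_{\beta\alpha}}{a_{\alpha\beta}}q_{\beta\alpha}.$$

Also $(a_{\beta\alpha}/a_{\alpha\beta})\lambda_{\alpha\beta}\le1$. Lemma A.1 thus implies

$$\sum_{\alpha,\beta}x_{\alpha\beta}\lambda_{\alpha\beta}\le c\epsilon.\tag{A.3}$$

Put $h=\epsilon/N$, and order a pair of indices so that $d:=p_\alpha-p_\beta=a_{\alpha\beta}-a_{\beta\alpha}\ge0$. The numerator and denominator in (5.1) are

$$n_+=4a_{\alpha\beta}+2h(1+d)+h^2,\qquad n_-=4a_{\beta\alpha}+2h(1-d)+h^2,$$

so $n_-\le n_+\le4a_{\alpha\beta}+5h$. There are two cases.

- If $d\le1/2$ or $a_{\beta\alpha}\ge\epsilon$, then $n_-\ge(a_{\beta\alpha}+\epsilon)/N\ge h$. Hence $n_+/n_-\le9Ne^{\lambda_{\alpha\beta}}$.
- Otherwise $a_{\alpha\beta}>1/2$ and $a_{\beta\alpha}<\epsilon$. Then $\lambda_{\alpha\beta}\ge\ln(1/(4\epsilon))\ge\frac12\ln(1/\epsilon)$, while $\ell_{\alpha\beta}(h)\le2\ln(3N/\epsilon)$.

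For every pair, in either order, we conclude that

$$|\ell_{\alpha\beta}(h)|\le\ln N+c+c\left(1+\frac{\ln N}{\ln(1/\epsilon)}\right)(\lambda_{\alpha\beta}+\lambda_{\beta\alpha}).$$

Substitute this in (5.1). Since $x_{\alpha\beta}=x_{\beta\alpha}$ and $\frac12\sum x_{\alpha\beta}\le\epsilon$, equation (A.3) gives the second bound in (6.3). This completes the proof of Proposition 6.1. ∎
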